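# Max-Multiflow Min-Multicut Networks with Leaf Terminals and Arbitrary Demand Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A supply graph $G$ and a demand graph $H$ form a *Mengerian* network if, for all integer capacities, the maximum integer multiflow equals the minimum multicut. We characterize these networks, with no restriction on $H$, when every terminal has degree one and when $G$ is a forest. In both cases the excluded minors are the odd wheels and Seymour's two-commodity network, and their absence makes the multicut system box-TDI.

When the terminals have degree one, Mengerian networks are built from single-commodity networks by two sum operations. This gives a polynomial recognition algorithm, and a combinatorial polynomial algorithm for trader multiflows with convex costs. The latter answers a question of Cornaz, Grappe and Lacroix. For unrestricted networks, we show that recognition is co-NP-hard.

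*Keywords:* multiflow, multicut, box-TDI system, excluded minor, trader multiflow

---

## 1. Introduction

All data are rational. A *network* consists of an undirected *supply graph* $G=(V,E)$, whose edges are *links*, and a simple *demand graph* $H=(V,R)$, whose edges are *nets*. The ends of the nets are the *terminals*, and the two ends of a net are *partners*. An *$H$-path* is a path of $G$ between partners, and a *multicut* is a set of links meeting every $H$-path. A *multiflow* is a nonnegative vector $y$ indexed by the $H$-paths. Its *value* is $\sum_P y_P$ and its *load* on a link $e$ is $\lambda_e(y)=\sum_{P\ni e}y_P$.

The network is *Mengerian* if, for every $c\in\mathbb Z_+^E$, the maximum value of an integer multiflow with $\lambda(y)\le c$ equals the minimum capacity of a multicut. Equivalently, the system

$$
\text{(Path)}\quad\begin{cases}x(P)\ge 1&\text{for each $H$-path }P,\\ x\ge \mathbf 0\end{cases}
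$$

is totally dual integral (TDI). It is *box-TDI* if it stays TDI under all additional bounds $\ell\le x\le u$; see [2].

Which networks are Mengerian? By the max-flow min-cut theorem, all those with $H$ complete bipartite are. Seymour [3] settled the case of two nets, and Ding, Tao, Yang and Zang [4] made his theorem algorithmic. Jost and Naves [5] treated a vertex-capacitated version with $H$ complete. Cornaz [6] proved that a network is Mengerian when $G+H$ is series-parallel. Cornaz, Grappe and Lacroix [1] strengthened this to box-TDIness and introduced the *trader multiflow problem*, in which capacity is bought and additional demand is rewarded. They solved it in series-parallel graphs by the ellipsoid method and asked for a combinatorial algorithm.

We mainly study *leaf networks*, those in which every terminal has degree one in $G$. They cover three familiar situations.

- *Terminals have capacities.* Attach each terminal to its location by a pendant link.
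- *No minimal $H$-path passes through a terminal*, as happens when $H$ is complete multipartite. Split each terminal into leaves.
- *Each net has its own demand bound.* Give each net two private leaves, so that $H$ becomes a matching.

For the last situation, Cornaz [6] asked for an excluded-minor characterization, and Lange [7] studied the fractional analogue, settling trees and circuits. There, as in the work on the cut condition [8, 9], any net may be deleted. For a general $H$ this is no longer allowed. Deleting a net can destroy the min-max relation, since other nets may be what neutralizes an obstruction. Controlling this effect is our main difficulty.

*Contribution.* For leaf networks and for forests, with $H$ arbitrary, we show that being Mengerian, having a box-TDI system (Path), and excluding two kinds of minors are equivalent (Theorem 1). For leaf networks this rests on a decomposition into single-commodity networks (Theorem 4). The decomposition yields polynomial recognition (Corollary 8) and a combinatorial algorithm for trader multiflows with convex costs (Theorem 9), which answers the question of [1].

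We do not characterize all Mengerian networks. We prove instead that recognizing them is co-NP-hard (Theorem 10), so no good characterization of the whole class exists unless NP = co-NP.

Orienting the nets, with a doubled triangle as an exceptional configuration, is inspired by the theory of signed graphs with no odd $K_4$ [10]. Single-commodity representations of directed multicommodity networks were studied in [11].

*Outline.* Section 2 gives the characterization. Section 3 presents the decomposition and its consequences for trader multiflows. Section 4 proves hardness. The decomposition theorem is proved in the Appendix.

*Definitions.* A *minor* of a network is obtained by deleting links and by contracting links whose ends are not partners. Loops, isolated vertices, repeated nets, and nets whose ends lie in different components of $G$ are discarded. No other net may be removed.

A vertex set is *connected* if it induces a connected subgraph of $G$. Two sets are *adjacent* if a link joins them. In a connected graph, a *bond* is a cut $\delta(U)$ whose two shores are connected, and a net *crosses* it if it has one end on each shore. We often use the fact that disjoint connected sets can be enlarged to a partition of $V$ into connected sets. We write $t^+=\max\{t,0\}$.

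## 2. Box-TDI systems of Mengerian networks

### *2.1. The obstructions*

An *odd wheel* is a network in which $G$ is a star with an odd number $k\ge3$ of leaves and $H$ is a circuit through all the leaves. With unit capacities, the maximum integer multiflow is $(k-1)/2$ and the minimum multicut is $(k+1)/2$.

*Seymour's network* consists of a circuit of links $v_1v_2v_3v_4$, two pendant links $v_1v_1'$ and $v_2v_2'$, and the nets $v_1'v_3$ and $v_2'v_4$. Any two of its four $H$-paths share a link, and each link is on exactly two of them. With unit capacities, the maximum integer multiflow is $1$ and the minimum multicut is $2$.

We call these networks the *obstructions*.

### *2.2. The characterization*

**Theorem 1.** *Let $(G,H)$ be a leaf network, or a network in which $G$ is a forest. The following are equivalent.*

*(i) No minor of $(G,H)$ is an obstruction.*

*(ii) System (Path) is box-TDI.*

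*(iii) $(G,H)$ is Mengerian.*

*(iv) The maximum integer multiflow equals the minimum multicut for all $c\in\{0,1,+\infty\}^E$.*

*Proof.* The implications (ii) ⇒ (iii) ⇒ (iv) are standard. Capacities $0$ and $+\infty$ simulate deletion and contraction, so (iv) ⇒ (i).

(i) ⇒ (ii): Let $c$ be integer. We may assume that the box satisfies $\mathbf 0\le\ell\le u$. The dual program maximizes $\sum_Py_P+\ell^\top z^1-u^\top z^2$ subject to $\lambda(y)+z^1-z^2\le c$ and $y,z^1,z^2\ge\mathbf 0$. For fixed $y$, it is optimal to take $z^1=(c-\lambda(y))^+$ and $z^2=(\lambda(y)-c)^+$. We therefore need an integer optimal solution of

$$
\max_{y\ge\mathbf 0}\ \sum_P y_P-\sum_{e\in E} g_e(\lambda_e(y)),\qquad g_e(t)=u_e(t-c_e)^+-\ell_e(c_e-t)^+, \tag{1}
$$

whenever the optimum is finite. Each $g_e$ is convex and nondecreasing, with an integer breakpoint. The components of $G$ can be treated separately.

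In a connected leaf network with at least three vertices, $\sum_Py_P$ is half the total load on the links incident with terminals. Hence (1) is covered by Theorem 7 below.

Now let $G$ be a tree. Among the optimal solutions of (1), choose $y$ with minimum total load, and call a path *used* if $y_P>0$. No used path properly contains an $H$-path.

If two used paths share a link, their intersection is a path $M$. At each end of $M$ they continue along two possibly trivial arms. We call the union of these two arms a *fork*.

**Claim 2.** *No fork contains an $H$-path.*

*Proof.* Suppose that a fork of $P$ and $P'$ contains an $H$-path $Q$. Every $H$-path in this fork uses the first links $a,a'$ of both arms.

If the other fork contains an $H$-path $Q'$, move a little flow from $P,P'$ to $Q,Q'$. This preserves the value, increases no load and decreases the loads on $M$, a contradiction.

Otherwise, choose a link $f$ of $M$. Every $H$-path in $P\cup P'$ then uses two of $a,a',f$. Keeping only $P\cup P'$ and contracting all its other links gives an odd wheel with three leaves. ∎

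For a vertex $v$, let $L_v$ be the graph on the links incident with $v$ in which two links are joined if some used path contains both.

**Claim 3.** *Each $L_v$ is bipartite.*

*Proof.* Let $f_1,\dots,f_k$ be an odd circuit of $L_v$, and let $P_i$ be a used path containing $f_i$ and $f_{i+1}$. Consider a path of $P_1\cup\dots\cup P_k$ containing at most one of the links $f_j$. It is a proper subpath of some $P_i$, or lies in a fork of some $P_{i-1},P_i$. So it is not an $H$-path.

Keeping this union and contracting all links but the $f_j$ thus gives a star whose nets join leaves and form a nonbipartite graph. Deleting the leaves outside an induced odd circuit gives an odd wheel. ∎

Proceeding from a root, orient $G$ so that, at each $v$, one colour class of $L_v$ enters $v$ and the other leaves it. All used paths become directed. Their incidence matrix is therefore a network matrix, hence totally unimodular. So (1), restricted to the used paths, has an integer optimal solution. □

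The implication (iv) ⇒ (iii) is the assertion of the Conforti–Cornuéjols conjecture [13] for these clutters of paths.

Theorem 1 needs some hypothesis on the network. A circuit of five links, with nets between the vertices at distance two, is not Mengerian and has no obstruction as a minor.

## 3. Trader multiflow vs circulation

In this section, $(G,H)$ is a leaf network and $G$ is connected with at least three vertices. The results extend to all leaf networks componentwise. A *terminal link* is a link incident with a terminal.

Give each link $e$ a convex piecewise linear cost $g_e:\mathbb R_+\to\mathbb R\cup\{+\infty\}$. Its domain is a closed interval, and its finitely many breakpoints, including the ends of the domain, are integer. We require $g_e$ to be nondecreasing unless $e$ is a terminal link. The *convex trader problem* is to minimize $\sum_e g_e(\lambda_e(y))$ over all multiflows $y$.

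This contains the trader multiflow problem of [1], with capacities $c$, demands $d$, profits $\ell$ and costs $u$. Give each net $r$ two private leaves. On one of its two new links, put the cost $-\ell_r(t-d_r)$ with domain $t\ge d_r$. On each original link $e$, put the cost $u_e(t-c_e)^+$.

### *3.1. Coherent networks and their sums*

An orientation of the nets is *coherent* if, whenever two nets cross a bond in opposite directions, their two ends on each shore are partners. A network is *coherent* if it has such an orientation. For instance, it is coherent when $H$ is complete bipartite.

To *add a marker net* on two nonterminal vertices is to attach a new leaf to each of them and to join these two leaves by a net. A *digon* consists of a marker net and a new *marker link* on the same two vertices.

*Link sums.* Let $u,v$ be distinct nonterminal vertices, and let $\Lambda$ be a component of $(G+H)-\{u,v\}$ containing at least two nets but not all of them. Suppose that the links incident with $\Lambda$ form two disjoint connected subgraphs, one containing $u$ and the other $v$, and that some net joins these subgraphs. The network is then the *link sum* of two *pieces*. The first consists of these two subgraphs, their nets and a marker link $uv$. The second is obtained by deleting $\Lambda$ and adding a marker net on $u,v$.

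*Triangle sums.* Let $v_1,v_2,v_3$ be distinct nonterminal vertices. Suppose that the links and nets are partitioned into three subnetworks, called *sides*, where sides $i$ and $j$ share only the vertex $v_k$, for $\{i,j,k\}=\{1,2,3\}$. Suppose also that each side $i$ has a connected supply graph, with a bond that separates $v_j$ from $v_k$ and is crossed by a net. The network is then the *triangle sum* of three *pieces*, the $i$th being side $i$ with a digon added on $v_j,v_k$.

Every piece is a connected leaf network and a minor of the sum. For a link sum, keep from the removed part only a $uv$-path, or only one suitable net and two paths to its ends, and contract. For a triangle sum, delete the terminals of a second side and contract that side entirely. In the third side, keep only the two terminals of a net crossing the given bond, and contract the nonterminal vertices of each shore.

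**Theorem 4.** *A connected leaf network with no obstruction as a minor is coherent, a link sum, or a triangle sum.*

The proof is in the Appendix.

In a coherent orientation, each terminal is the tail of all its nets (a *source*) or the head of all of them (a *sink*), because its link is a bond. A *circulation* assigns a signed flow $\varphi_e$ to each link and a nonnegative flow from sink to source to each net, with conservation at every vertex.

**Lemma 5.** *In a coherent leaf network, every multiflow $y$ gives a circulation with $|\varphi_e|\le\lambda_e(y)$ for all links $e$. Every integer circulation gives, in polynomial time, an integer multiflow with $\lambda_e(y)\le|\varphi_e|$ for all links $e$. In both cases, equality holds on terminal links.*

*Proof.* For the first assertion, direct each path from its source to its sink and close it with its net.

For the second, decompose the circulation into directed circuits and discard those without nets. Each remaining circuit consists of disjoint paths $Z_1,\dots,Z_k$ of $G$, where $Z_i$ goes from a source $s_i$ to a sink $t_i$, and of the nets $t_is_{i+1}$, with indices modulo $k$. It suffices to show that every $Z_i$ is an $H$-path.

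This is clear for $k=1$. For $k\ge2$, enlarge the $Z_i$ to a partition of $V$ into connected sets. One class, say that of $Z_j$, has a connected complement. The nets $t_{j-1}s_j$ and $t_js_{j+1}$ cross the corresponding bond in opposite directions. Hence $s_jt_j$ and $t_{j-1}s_{j+1}$ are nets. Remove $Z_j$ and apply induction. □

### *3.2. Integrality theorem*

Decompose the network into pieces as long as possible, and suppose that all final pieces are coherent.

The pieces of a sum have at least two nets each, and fewer nets than the sum. The total of $2|R|-3$ over all pieces never increases. So there are $O(|R|)$ final pieces. A later sum never separates the two parts of a digon: two sides of a triangle sum share only one vertex, and the two leaves of a marker net cannot form the set $\Lambda$.

We define a linear system (L) whose variables form a circulation in each final piece. In these circulations, each digon is represented by one arc with a signed flow $b$. A positive $b$ stands for flow through the marker net, and a negative $b$ for flow in the opposite direction through the marker link. Each sum contributes *junction constraints*:

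- For a link sum, $b+\varphi\ge0$ and $b-\varphi\ge0$, where $\varphi$ is the flow on its marker link and $b$ the flow on its marker net.
- For a triangle sum, $b_i+b_j\ge0$ for $i\ne j$, where $b_1,b_2,b_3$ are the flows on its digons.

The cost of a solution of (L) is $\sum_{e\in E}g_e(|\varphi_e|)$, which is a separable convex function. The final pieces and the junctions are the nodes of a *decomposition tree*. Each edge of this tree is a variable shared by a piece and a junction.

**Lemma 6.** *Every multiflow gives a solution of (L) of no larger cost. Every integer solution of (L) gives, in polynomial time, an integer multiflow of no larger cost.*

*Proof.* Given a multiflow in a piece, define the *surplus* of a digon as the amount routed for its marker net minus the load on its marker link. Both conversions of Lemma 5 can be carried out so that this quantity, read as $b$ in the circulation, does not decrease.

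It therefore suffices to convert multiflows across one sum, in both directions, without increasing any load and without changing the loads on terminal links. Such a conversion also preserves the constraints of earlier sums.

*Link sums.* An $H$-path with ends outside $\Lambda$ avoids $\Lambda$. An $H$-path with ends in $\Lambda$ uses at most one $uv$-path outside $\Lambda$. Replace this subpath by the marker link, and assign the subpath to the marker net. Conversely, if the marker net carries at least the load of the marker link, substitute its paths for that link.

*Triangle sums.* An $H$-path either stays in its side or traverses both other sides. Let $\alpha_i$ be the total flow of the second kind with ends in side $i$. In piece $i$, the marker link gets load $\alpha_i$ and the marker net gets flow $\alpha_j+\alpha_k$. The surpluses then satisfy $b_i+b_j=2\alpha_k\ge0$.

Conversely, take multiflows in the three pieces whose surpluses satisfy the junction constraints. In each piece, discard the paths of the marker net that use the marker link. Then substitute the remaining paths of the marker net for the marker link until one of the two is unused. The surpluses are unchanged. At most one of them, say $b_i$, is negative, and then $b_j,b_k\ge-b_i$. So the marker link of piece $i$ can be replaced by paths through the other two sides.

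After each substitution, shorten the resulting walks to paths. At the end, discard the unused paths of marker nets. Each substitution merges two lists of weighted paths, so it preserves integrality and keeps the number of paths polynomial. □

**Theorem 7.** *In a leaf network with no obstruction as a minor, the convex trader problem has an integer optimal solution whenever its optimum is finite.*

*Proof.* Pieces are minors, so the final pieces are coherent by Theorem 4. By Lemma 6, it suffices to round an optimal solution $p$ of (L) within the box $\lfloor p\rfloor\le z\le\lceil p\rceil$, on which the cost is affine.

At each node of the decomposition tree, the local constraints and this box define an integer polytope. For a piece, this is the integrality of circulations. For a junction, if all its constraints are tight then all its variables vanish, and every proper subset of its constraints is totally unimodular.

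So, at each node, the restriction of $p$ is the mean of a distribution on integer solutions. A shared variable takes at most two consecutive values, so its distribution is determined by its mean. The local distributions can therefore be combined along the tree. Thus $p$ is a convex combination of integer solutions of (L) in the box, and one of them is optimal. □

### *3.3. Algorithms*

**Corollary 8.** *Mengerian leaf networks can be recognized in polynomial time.*

*Proof.* Sums are found by trying all pairs and triples of vertices and inspecting the components that remain when they are deleted from $G+H$. Whether a bond separates two given pairs of vertices is a two-disjoint-paths problem, which is polynomial [14].

To test coherence, determine in this way, for every two nets, the pairings of their ends that are realized by bonds. Each such pairing forces the nets to cross in the same direction, unless the ends on each shore are partners. These requirements form a linear system over $GF(2)$.

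If some final piece is not coherent, the network has an obstruction as a minor by Theorem 4. Otherwise, the proof of Theorem 7 shows that it is Mengerian. □

**Theorem 9.** *In a Mengerian leaf network, with costs given by their breakpoints and slopes, an integer optimal solution of the convex trader problem can be found, when an optimum exists, by polynomially many minimum-cost circulation computations and polynomial additional work.*

*Proof.* We solve (L) by greedy augmentation, following the scheme of [15]. Let $f$ be the cost, scaled to have integer slopes, and let $p$ be an integer solution of finite cost.

*The best move of a given length.* For a positive integer $\Delta$, we minimize $f(p+\Delta d)$ over the $0,\pm1$ vectors $d$ such that $p+\Delta d$ satisfies (L). Divide the inequalities on $d$ by $\Delta$ and round up their right-hand sides. Root the decomposition tree at a piece. Working upwards, compute the optimum of each subtree for the three values of the variable it shares with its parent.

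Assume inductively that the functions computed for the children of a node are convex, and interpolate them linearly. At a piece, each of the three values is given by a minimum-cost circulation. At a junction, it is found by enumeration. Once the parent variable is fixed, a junction imposes only bounds and at most one inequality on a sum of two variables, which is a totally unimodular system. In both cases, the three values are those of a linear program as a function of its right-hand side. They are therefore convex again.

*A short decomposition.* Call *forms* the coordinates and the left-hand sides of the junction constraints, and let $M$ be their number. Let $q\neq p$ be an integer optimal solution and let $D=q-p$. We claim that there is a nonzero $0,\pm1$ vector $d$, satisfying flow conservation, such that $a(d)$ lies between $0$ and $a(D)$ for every form $a$.

Start, in some piece, with a circuit whose signs agree with those of $D$, and propagate along the tree. When a piece is entered through a variable with $d_i\ne0$, choose such a circuit through that variable. When a junction is entered through a variable with $d_i\neq0$, set $d_j=\operatorname{sign}D_j$ if $|D_j|\ge|D_i|$, and $d_j=0$ otherwise. Set all variables not reached to zero. For a junction form whose two terms in $a(D)$ have opposite signs, either $a(d)=0$ or only the term of strictly larger absolute value was selected. The other cases are immediate, and the claim follows.

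Subtract from $D$ the largest multiple $\mu d$ such that $\mu a(d)$ lies between $0$ and $a(D)$ for all forms. A form with $|a(d)|=2$ does not vanish before one of its coordinates does, so $\mu$ is an integer. At least one more form is now zero. Repeating, we write $D=\sum_j\mu_jd^j$ with at most $M$ terms, all agreeing in sign with $D$ on every form.

Each $p+\mu_jd^j$ is feasible, and separable convexity gives

$$
\sum_j\big(f(p)-f(p+\mu_jd^j)\big)\ \ge\ f(p)-f(q).
$$

Rounding the best $\mu_j$ down to a power of two loses at most half of its gain. So some move whose length is a power of two closes a fraction $1/(2M)$ of the gap.

*The algorithm.* By standard bounds for linear programs and the rounding in Theorem 7, we may assume $\|q\|_\infty\le U$ for a computable $U$ of polynomial encoding length. Repeatedly make the best move over all powers of two $\Delta\le U+\|p\|_\infty$, until no move improves. The gap is an integer and decreases geometrically, so polynomially many moves suffice. To find the first $p$, run the same procedure from $p=\mathbf 0$, with each $g_e$ replaced by the distance to its domain. Finally, apply Lemma 6. □

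If $G+H$ is series-parallel, it remains so when each net is given two private leaves. In every obstruction, $G+H$ has a $K_4$ minor. Hence Theorem 9 applies, and provides the combinatorial algorithm asked for in [1].

## 4. Unrestricted networks

Recognizing TDI and box-TDI systems is hard in general [12]. We show that it is already hard for (Path), using forbidden pairs as in [16].

**Theorem 10.** *It is co-NP-hard to decide whether a network is Mengerian, and to decide whether its system (Path) is box-TDI.*

*Proof.* Given a 3-SAT formula with $n$ clauses, we first build a graph $\Gamma$. Take vertices $z_0,\dots,z_n$ and an edge $z_nz_0$. Join $z_{i-1}$ to $z_i$ by three internally disjoint paths of a common, sufficiently large, even length, one for each literal of clause $i$.

For every two occurrences of complementary literals, *pair* two edges, one on each of their paths, that are not yet paired and avoid the vertices $z_i$. Pair every remaining edge with a new isolated edge. Paired edges have no common vertex. The formula is satisfiable if and only if $\Gamma$ has an odd circuit containing no pair.

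We now build the network.

- Attach a pendant link $vv^\circ$ to each vertex $v$ of $\Gamma$.
- Replace each edge $vw$ by a path of links $vpmqw$, and add the nets $v^\circ p$, $vm$, $mw$ and $qw^\circ$.
- For two paired edges, with inner vertices $p,m,q$ and $p',m',q'$, add new vertices $s,t$, the links $sp,sp',tq,tq'$, and the nets $pp'$, $qq'$ and $st$.

Each net other than those of type $st$ has a unique path with two links, which we call *short*. The net $st$ has the *long* paths $spmqt$ and $sp'm'q't$.

These are all the minimal $H$-paths. Indeed, take an $H$-path containing no short path. It has no inner vertex of type $s$ or $t$. Each of its inner vertices of type $p$ or $q$ is next, on the path, to a vertex of type $s$ or $t$, which must be an end. The other possible inner vertices are pairwise nonadjacent. It follows that the path is long.

Suppose that $\Gamma$ has an odd circuit $C$ containing no pair. Each edge of $C$ has four short paths and one long path. Give capacity $1$ to the links of these $k=5|C|$ paths, and capacity $0$ to all other links. No other minimal $H$-path is available. The $k$ paths are cyclically ordered, consecutive ones share a link, and no link is on three of them. Since $k$ is odd, integer multiflows have value less than $k/2$, while multicuts have capacity greater than $k/2$. The network is not Mengerian.

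Suppose now that every odd circuit of $\Gamma$ contains a pair. Take an optimal solution of (1) with minimum total load. It uses only minimal $H$-paths. It does not use both long paths of a pair, since flow could be moved from them to $psp'$ and $qtq'$. So the edges of $\Gamma$ whose long path is used form a bipartite graph $\Gamma'$.

Consider the incidence matrix of the links with the short paths and the used long paths. By repeatedly removing rows and columns with at most one nonzero entry, eliminate the links at vertices of type $s,t$ and the short paths through these vertices. What remains is the incidence matrix of a graph obtained from $\Gamma'$ by subdividing each edge into five edges and adding pendant paths. This graph is bipartite, so the matrix is totally unimodular. Hence (1) has an integer optimal solution, and (Path) is box-TDI. □

These hard instances have terminals on circuits of $G$, which neither leaf networks nor forests have. We leave open whether Theorem 1 holds for every network with no terminal on a circuit.

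## Appendix A. Proof of Theorem 4

Throughout, $(G,H)$ is a connected leaf network with no obstruction as a minor. We may assume that it has at least three vertices, so no link joins two terminals. Deleting terminals gives a connected minor.

### *A.1. Wheels and signs*

A *wheel of length $k$* consists of disjoint connected sets $Z,D_1,\dots,D_k$, with each $D_i$ adjacent to the *hub* $Z$, and of a net between $D_i$ and $D_{i+1}$ for each $i$ modulo $k$. It is *clean at $D_i$* if the two ends of these nets in $D_i$, which may coincide, are not partners. It is *clean* if it is clean at every $D_i$.

**Lemma 11.** *There is no clean wheel of odd length at least three. Consequently:*

*(a) $H$ is bipartite.*

*(b) If two nets $aa'$ and $bb'$ cross a bond $\delta(U)$, with $a,b\in U$, then $a,b$ are partners if and only if $a',b'$ are.*

*Proof.* Given such a wheel, delete all vertices outside its sets and all terminals other than the ends of its nets. No set now contains a net. Contract each set and keep one link from the hub to each $D_i$. We get a star whose nets join leaves and form a nonbipartite graph. Keeping an induced odd circuit gives an odd wheel.

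For (a), take the vertices of an odd circuit of $H$ as singletons, with the nonterminal vertices as hub. For (b), suppose that $a,b$ are partners and $a',b'$ are not. Then $\{a\},\{b\},V\setminus U$ form a clean wheel with hub $U\setminus\{a,b\}$. □

In (b), we say that the two nets are *twisted* at the bond if $a,b$ are partners.

**Lemma 12.** *If two nets cross two bonds that pair their ends differently, then they are twisted at exactly one of the two bonds.*

*Proof.* Let the nets be $st$ and $s't'$. Their four ends are distinct. They are not twisted at both bonds, since $H$ is bipartite. Suppose that they are twisted at neither, so that no other net joins two of these four terminals.

The shores give disjoint paths $P_1$ from $s$ to $s'$ and $P_2$ from $t$ to $t'$. They also give disjoint paths $Q_1$ from $s$ to $t'$ and $Q_2$ from $t$ to $s'$. Take a smallest minor of the graph $G$ that has both linkages.

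In this minor, no link is in both linkages, and every vertex is on $P_1\cup P_2$; otherwise a link could be contracted. No link of $Q_1\cup Q_2$ has both ends on the same $P_i$, since $P_i$ could be rerouted through it. So all links of $Q_1\cup Q_2$ are rungs between $P_1$ and $P_2$.

Two rungs must cross. Otherwise the graph could be drawn in a disc with $s,s',t',t$ in this order on the boundary, and $Q_1,Q_2$ would meet. Cutting each $P_i$ between the ends of two crossing rungs gives four disjoint connected sets of $G$, containing $s,s',t,t'$ and cyclically adjacent in this order.

Each of these sets contains the neighbour of its terminal. Delete all other terminals and contract, keeping the terminal links of $s$ and $s'$. This gives Seymour's network, a contradiction. □

Two nets *meet* if they cross a common bond. An orientation *satisfies* such a pair if the nets cross the bond in opposite directions when twisted, and in the same direction otherwise. By Lemma 12, this does not depend on the bond. Reversing one of the two nets changes whether the pair is satisfied.

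We thus obtain a signed graph $\Sigma$ on the nets. A circuit of $\Sigma$ is *balanced* if some orientation satisfies all its edges, that is, if the product of its signs is positive. If all circuits are balanced, then one orientation satisfies all pairs [17], and this orientation is coherent.

We record one observation.

> **(A.1)** Orient all nets from one colour class of $H$ to the other. This satisfies every pair of meeting nets that share a terminal or are joined by a third net.

Indeed, the ends of such a pair on a common shore have different colours if the pair is twisted, and the same colour otherwise.

### *A.2. Localizing an unbalanced circuit*

The *projection* of a vertex on a block $K$ of $G$ is the first vertex of $K$ on any path from that vertex to $K$. A net is *active* in $K$ if its ends have different projections.

Every bond lies in one block, and is crossed only by nets active in that block. Conversely, two nets active in $K$ meet: by Menger's theorem, $K$ has two disjoint paths between their pairs of projections, and these paths extend to the shores of a bond.

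**Lemma 13.** *If $\Sigma$ has an unbalanced circuit, then it has an unbalanced triangle whose nets are active in a common block.*

*Proof.* Suppose not, and let $r_1,\dots,r_k$ be a shortest unbalanced circuit. It is chordless, so no three of its nets are active in a common block. Choose a block $K_i$ in which $r_i$ and $r_{i+1}$ are active. These blocks are distinct.

In the graph $G$, contract all links outside $K_1,\dots,K_k$. The net $r_i$ is now active only in $K_{i-1}$ and $K_i$, so these two blocks share a vertex. Since blocks and cut vertices form a tree, all the $K_i$ share one vertex $z$.

Let $Z$ and $D_i$ be the preimages of $z$ and $K_i-z$. They form a wheel in which $r_i$ joins $D_{i-1}$ to $D_i$, and each $\delta(D_i)$ is a bond. If this wheel is clean, its circuit in $\Sigma$ is balanced exactly when $k$ is even. So $k$ is odd, contradicting Lemma 11.

Hence $r_i$ and $r_{i+1}$ are twisted at some $\delta(D_i)$. A net $r$ then joins their ends in $D_{i-1}$ and $D_{i+1}$. By (A.1), the triangle $r_i,r_{i+1},r$ is balanced. In particular, $r$ is not on our circuit, even when $k=3$. The triangles $r_{i-1},r_i,r$ and $r,r_{i+1},r_{i+2}$ are balanced too, since their nets are active in $K_{i-1}$ and $K_{i+1}$ respectively.

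Replacing $r_i,r_{i+1}$ by $r$ therefore gives an unbalanced closed walk of length $k-1$. This contradicts the choice of the circuit if $k>3$, and Lemma 12 if $k=3$. □

A *clash* consists of a bond and three nets crossing it, of which exactly one pair is twisted. Three nets crossing a bond form an unbalanced triangle if and only if an odd number of their pairs are twisted. Since $H$ is bipartite, this happens exactly for a clash.

An *odd tripartition* is a partition of $V$ into three connected, pairwise adjacent sets such that some three nets, one between each two of the sets, form an unbalanced triangle.

**Lemma 14.** *Three nets that are active in a common block and form an unbalanced triangle are the nets of a clash or of an odd tripartition.*

*Proof.* In the graph $G$, contract all other blocks. Then delete and contract links as long as the graph stays nonseparable and each of the three nets keeps distinct ends. If two vertices remain, we have a clash.

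Otherwise, the remaining graph is simple. By a theorem of Tutte [18], each of its links can be deleted or contracted while preserving nonseparability. Since neither operation is allowed any more, every link joins the ends of one of the three nets. The graph is therefore a triangle, and its vertices give an odd tripartition. □

### *A.3. Odd tripartitions give triangle sums*

**Lemma 15.** *Suppose that there is no clash, and let $(A,B,C)$ be an odd tripartition. Then any three nets, one between each two classes, form an unbalanced triangle. Moreover, no terminal has partners in both of the other classes.*

*Proof.* Two nets between $A$ and $B$ form a balanced triangle with any net between $A$ and $C$, since all three cross $\delta(A)$. The same holds with any net between $B$ and $C$. So exchanging one net of a triple for another preserves the sign of the triple. This proves the first assertion.

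Orienting such a triple cyclically shows that it is twisted at an even number of the bonds $\delta(A),\delta(B),\delta(C)$. Suppose that $c\in C$ has partners $a\in A$ and $b\in B$. Let $a'b'$ be a net with $a'\in A$ and $b'\in B$. The triple $ca,cb,a'b'$ is not twisted at $\delta(C)$.

If it is twisted at both other bonds, then $c,a,a',b',b$ is a closed walk of length five in $H$. If it is twisted at neither, then $\{c\},A,B$ form a clean wheel with hub $C\setminus\{c\}$. Both cases contradict Lemma 11. □

**Lemma 16.** *If there is an odd tripartition and no clash, then the network is a triangle sum.*

*Proof.* Given an odd tripartition $(A,B,C)$, a *traversal* is a path of $G+H$ from $B$ to $C$ whose interior is nonempty and contained in $A$. We first prove the following.

> **(A.2)** Some vertex of $A$ lies on every traversal.

Suppose not. By Menger's theorem, there are two traversals with disjoint interiors. We may assume that one begins with a link and the other with a net. Indeed, take an edge of the missing kind from $B$ to $A$, continue in $G[A]$ until one of the two interiors is reached, and reroute that traversal. In the same way, we may also assume that one traversal ends with a link and the other with a net. Call such a pair a *ladder*.

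We also allow $A$ to be partitioned into connected *cells*, each regarded as one vertex. Choose the odd tripartition, the cells and the ladder so that the number of cells is minimum. Then the following hold.

- Every cell is on the ladder, since otherwise it could be merged with an adjacent cell. In particular, no ladder uses a proper subset of the cells.
- No link joins two cells of the same traversal, since they could be merged. So the inner edges of the traversals are nets, and all links between cells are rungs.
- No two rungs cross. Otherwise, exchanging the final parts of the traversals along these rungs would give a ladder with an inner link.

Let $p_1,\dots,p_k$ be the cells of the traversal beginning with a link, and $q_1,\dots,q_m$ those of the other one. Since $A$ is connected and rungs do not cross, the cells adjacent to $p_1$ are $q_1,\dots,q_j$ for some $j\ge1$. If $k=1$, then $j=m$.

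*Case 1: $j=1$ and $k\ge2$.*

Move $p_1$ into $B$. This gives an odd tripartition with fewer cells. It has a ladder beginning with the link $p_1q_1$ and the net $p_1p_2$, a contradiction.

*Case 2: $j=k=1$, and the traversal through $p_1$ ends with a net.*

The net from $B$ to $q_1$ and the net from $p_1$ to $C$ cross the bonds $\delta(A)$ and $\delta(B\cup p_1)$, with different pairings. By Lemma 12, they are twisted at one of these bonds. At $\delta(A)$, this gives a terminal of $B$ with partners in $A$ and $C$. At $\delta(B\cup p_1)$, it gives a terminal of $A$ with partners in $B$ and $C$. Both contradict Lemma 15.

*Case 3: all remaining situations.*

If $k=1$ and the traversal through $p_1$ ends with a link, set $l=m+1$ and $q_l=C'=C$. Otherwise $j\ge2$. In that event, set $l=j$, and let $C'$ be the union of $C$ and all cells other than $p_1,q_1,\dots,q_{j-1}$. The union of these other cells is connected and is adjacent to $C$, so $C'$ is connected.

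In both events, $l\ge2$ and $p_1$ is adjacent to each of $B,q_1,\dots,q_{l-1},C'$. Put $q_0=B$. Let $n_i$ be the net of the ladder from $q_{i-1}$ to $q_i$, and let $r$ be a net between $B$ and $C$. We define a wheel of odd length with hub $p_1$.

- If $l$ is even, take the sets $B,q_1,\dots,q_{l-1},C'$ and the nets $n_1,\dots,n_l,r$.
- If $l$ is odd, take the sets $B\cup C',q_1,\dots,q_{l-1}$ and the nets $n_1,\dots,n_l$.

Suppose that this wheel is not clean at some $q_i$ with $1\le i<l$. By Lemma 11(b), a net joins the ends of $n_i$ and $n_{i+1}$ in $q_{i-1}$ and $q_{i+1}$. Similarly, if it is not clean at $B\cup C'$, a net joins the ends of $n_1$ and $n_l$ in $q_0$ and $q_l$. If the new net runs from $B$ to $C$, then the end of $n_1$ in $B$ contradicts Lemma 15. Otherwise, the new net shortens the ladder, which is impossible.

If the wheel is not clean at $B$ or at $C'$, then Lemma 11(b) gives an end of $r$ a partner in $A$. This also contradicts Lemma 15. So the wheel is clean, contradicting Lemma 11. This proves (A.2).

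Let $a\in A$ be given by (A.2), and define $b\in B$ and $c\in C$ in the same way. These vertices are not terminals, because some traversal consists of links only.

No component of $(G+H)[A]-a$ has edges to both $B$ and $C$. Let $A_C$ be the union of the components with an edge to $C$, and let $A_B$ be the union of the others. Split $B\setminus\{b\}$ and $C\setminus\{c\}$ likewise. The set $\{a,b\}\cup A_B\cup B_A$ and its two analogues induce the three sides of a triangle sum. In the first side, for example, $A_B\cup\{a\}$ and $B_A\cup\{b\}$ are the shores of a bond crossed by a net. □

### *A.4. Clashes give link sums*

**Lemma 17.** *If there is a clash, then the network is a link sum.*

*Proof.* Let $\delta(U)$ be the bond of the clash, and let $K$ be the block containing it. Consider the graph on the nets crossing $\delta(U)$ whose edges are the twisted pairs. Let $\mathcal S$ be its component containing the twisted pair of the clash. Let $ab$, with $a\in U$, be the third net of the clash.

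We write a twisted pair of $\mathcal S$ as $st',ts'$, with $s,t\in U$. Thus $st$ and $s't'$ are nets.

> **(A.3)** The net $ab$ is not in $\mathcal S$.

Suppose otherwise, and let $st',ts'$ be the twisted pair of the clash. Then $H[U]$ has a path from $a$ to $\{s,t\}$. Take a shortest one, ending in $s$, say. Its vertices, as singletons, together with $V\setminus U$ form a clean wheel, closed by the nets $st'$ and $ab$. The hub is the set of nonterminal vertices of $U$. Adding $\{t\}$ and replacing $st'$ by $st,ts'$ gives a clean wheel of the other parity. This contradicts Lemma 11.

> **(A.4)** For every twisted pair of $\mathcal S$, neither $st$ nor $s't'$ is active in $K$.

By (A.3), the nets $ab,st',ts'$ form a clash. No net joins $\{a,b\}$ to $\{s,t,s',t'\}$. For two terminals on the same shore, this is the definition of a clash. For terminals on opposite shores, it follows from Lemma 11(b). For instance, a net $at'$ would be twisted with $ts'$, which would make $a$ and $t$ partners.

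Suppose that $st$ is active in $K$. The triangle $st,st',ts'$ is balanced by (A.1), whereas $ab,st',ts'$ is not. So, by symmetry, we may assume that $ab,st,st'$ is unbalanced. Delete all terminals other than $a,b,s,t,t'$. The resulting network has exactly these three nets, and hence no clash. By Lemma 14, they are the nets of an odd tripartition. The terminal $s$ then contradicts Lemma 15. The argument for $s't'$ is the same, and (A.4) follows.

Say that a vertex $x$ is *behind* a vertex $w\neq x$ if every path from $x$ to $K$ contains $w$. By (A.4), for each twisted pair of $\mathcal S$, some vertex has both $s$ and $t$ behind it. Let $u(s,t)$ be the farthest such vertex from $K$. Fix a pair for which $u=u(s,t)$ is as close to $K$ as possible. The vertex $u$ is not a terminal, and $U$ contains $u$ and all vertices behind it.

If a twisted pair of $\mathcal S$ had exactly one of its two ends in $U$ behind $u$, it would contradict this choice. Hence all ends in $U$ of nets of $\mathcal S$ are behind $u$. They lie in a single component $\Lambda_u$ of the subgraph of $G+H$ induced by the vertices behind $u$.

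Let $D_0$ be the component of $G-u$ meeting $K$. It contains $s'$, $t'$ and every other terminal that is not behind $u$.

> **(A.5)** If a net joins $\Lambda_u$ to a terminal $x\in D_0$, then $x$ is a partner of $s'$ or of $t'$.

Call a net *offending* if it violates (A.5), and suppose that one exists. Call *branches* the components of $G-u$ other than $D_0$, with one modification. If $s$ and $t$ lie in the same component, split it into two connected sets adjacent to $u$, one containing $s$ and the other $t$. This is possible by Menger's theorem and the definition of $u(s,t)$.

Take a shortest sequence of branches $D_1,\dots,D_m$ and nets $n_1,\dots,n_m$ with the following properties: $D_1$ contains $s$ or $t$, the net $n_i$ joins $D_i$ to $D_{i+1}$ for $i<m$, and $n_m$ is an offending net from $D_m$ to $D_0$. Say $s\in D_1$. By minimality, the branch $D_*$ containing $t$ is not in the sequence.

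For $2\le i\le m$, the nets $n_{i-1}$ and $n_i$ are not twisted at $\delta(D_i)$. Otherwise, the net joining their other ends would shorten the sequence.

We may also assume that the end of $n_1$ in $D_1$ is not a partner of $s$. If it is, Lemma 11(b), applied to $n_1$ and $st$, gives a net from $t$ to the other end of $n_1$. Use that net as $n_1$, exchanging $s$ with $t$, $s'$ with $t'$, and $D_1$ with $D_*$.

We now have two clean wheels with hub $\{u\}$:

- the sets $D_0,D_1,\dots,D_m$ with the nets $t's,n_1,\dots,n_m$;
- the sets $D_0,D_*,D_1,\dots,D_m$ with the nets $s't,ts,n_1,\dots,n_m$.

One of them has odd length at least three. This contradicts Lemma 11 and proves (A.5).

Consider a net from $\Lambda_u$ to $x\in D_0$, and say that $x$ is a partner of $s'$. If $x\in U$, then $xs'$ crosses $\delta(U)$ and is twisted with $st'$. So $xs'\in\mathcal S$ and $x$ is behind $u$, a contradiction. Hence $x\notin U$, and the net under consideration is twisted with $ts'$. Thus the nets leaving $\Lambda_u$ are exactly those of $\mathcal S$.

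Define $v$ and $\Lambda_v$ in the same way on the other shore. Then $\Lambda=\Lambda_u\cup\Lambda_v$ is a component of $(G+H)-\{u,v\}$. Its incident links form two disjoint connected subgraphs, containing $u$ and $v$ respectively, and the nets of $\mathcal S$ join them. It contains at least two nets and, by (A.3), it does not contain $ab$. So the network is a link sum. □

*Proof of Theorem 4.* If the network is not coherent, then $\Sigma$ has an unbalanced circuit. By Lemmas 13 and 14, there is a clash or an odd tripartition. If there is a clash, apply Lemma 17. Otherwise, apply Lemma 16. □

## References

[1] D. Cornaz, R. Grappe, M. Lacroix, Trader multiflow and box-TDI systems in series-parallel graphs, Discrete Optimization 31 (2019) 103–114.

[2] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.

[3] P. D. Seymour, The matroids with the max-flow min-cut property, Journal of Combinatorial Theory, Series B 23 (1977) 189–222.

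[4] G. Ding, R. Tao, M. Yang, W. Zang, Integral biflow maximization, arXiv:2407.17821, 2024.

[5] V. Jost, G. Naves, The graphs with the max-Mader-flow-min-multiway-cut property, arXiv:1101.2061, 2011.

[6] D. Cornaz, Max-multiflow/min-multicut for G+H series-parallel, Discrete Mathematics 311 (2011) 1957–1967.

[7] J.-H. Lange, Flow-partitionable signed graphs, arXiv:2005.01536, 2020.

[8] A. Chakrabarti, L. Fleischer, C. Weibel, When the cut condition is enough: a complete characterization for multiflow problems in series-parallel networks, arXiv:1203.4041, 2012.

[9] S. Debgupta, M. Skutella, P. Warode, Cut conditions, integrality, and obstructions for directed multiflows, arXiv:2611.12330, 2026.

[10] A. M. H. Gerards, Graphs and Polyhedra: Binary Spaces and Cutting Planes, CWI Tract 73, 1990.

[11] Y. Soun, K. Truemper, Single commodity representation of multicommodity networks, SIAM Journal on Algebraic and Discrete Methods 1 (1980) 348–358.

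[12] G. Ding, L. Feng, W. Zang, The complexity of recognizing linear systems with certain integrality properties, Mathematical Programming 114 (2008) 321–334.

[13] G. Cornuéjols, Combinatorial Optimization: Packing and Covering, SIAM, 2001.

[14] Y. Shiloach, A polynomial solution to the undirected two paths problem, Journal of the ACM 27 (1980) 445–456.

[15] R. Hemmecke, S. Onn, R. Weismantel, A polynomial oracle-time algorithm for convex integer minimization, Mathematical Programming 126 (2011) 97–117.

[16] H. N. Gabow, S. N. Maheshwari, L. J. Osterweil, On two problems in the generation of program test paths, IEEE Transactions on Software Engineering 2 (1976) 227–231.

[17] F. Harary, On the notion of balance of a signed graph, Michigan Mathematical Journal 2 (1953) 143–146.

[18] W. T. Tutte, Connectivity in matroids, Canadian Journal of Mathematics 18 (1966) 1301–1324.
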